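\documentclass[preprint,3p]{elsarticle}
\usepackage{amssymb,amsmath,mathtools,hyperref}

\newdefinition{theorem}{Theorem}
\newdefinition{proposition}{Proposition}
\newdefinition{lemma}{Lemma}
\newdefinition{corollary}{Corollary}
\newdefinition{definition}{Definition}
\newdefinition{remark}{Remark}
\newenvironment{prf}[1][Proof]
  {\par\medskip\noindent\textsc{#1.} }{\hfill$\blacksquare$\par\medskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\thst}{\theta^{\star}}
\newcommand{\rk}{\operatorname{rk}}

\begin{document}
\begin{frontmatter}

\title{Prescribed-Time and Hyperexponential Concurrent Learning up to the
Identifiability Limit: A Lifted Riccati Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

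\begin{abstract}
We study concurrent learning (CL) when datasets are delivered one at a time
and an adversary replaces some of them with arbitrary data. We propose a
normalized Riccati flow on a space of polynomials, driven by a dynamic gain.
Without noise, the flow recovers the parameter exactly, hyperexponentially or
in prescribed time, provided that authentic data excite every direction for a
larger share of the time than the adversary controls. No estimator tolerates
a larger adversarial share. None of the datasets has to be sufficiently rich,
no dwell time is needed, and the size of the corruption affects neither the
hypotheses nor the error bound. The dimension of the state depends only on
the number of parameters and on the gap between the two shares. Periodic
resets turn the flow into a hybrid system whose ultimate error is
proportional to the noise in the authentic data. The analysis combines a
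weighted hyperplane restriction inequality with an eigenvalue-gap argument.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Concurrent learning (CL) replaces the persistence of excitation required by
classical parameter estimators with a rank condition on recorded data
\cite{CJ}. When the records are stored remotely, the estimator may hold only
one dataset at a time, and this dataset may have been altered in transit.
Ochoa and Poveda \cite{OP} modeled this situation as a hybrid system with a
dynamic gain, and obtained hyperexponential (HE) and prescribed-time (PT)
convergence. Their main result \cite[Thm.~1]{OP} concerns finitely many
datasets $(\Phi_q,\Psi_q)$, divided into sufficiently rich ($\cQ_s$),
insufficiently rich ($\cQ_i$) and corrupted ($\cQ_c$) ones. It assumes that
$\cQ_s\neq\emptyset$, that the switching has an average dwell time, and that
the modes in $\cQ_i\cup\cQ_c$ are active for an average share of at most
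$1/\tau_a$ of the gain-weighted time, where
\begin{equation}\label{eq:old}
\tau_a>1+\frac{1+\max_{q\in\cQ_c}\|\Phi_q\|}{k_{\rm r}\,\underline\alpha}.
\end{equation}
Here $k_{\rm r}$ is a gain and $\underline\alpha$ is the lowest level of
richness in $\cQ_s$. The estimate then approaches a ball around the true
parameter $\thst$, whose radius depends on the noise and on
$\max_{q\in\cQ_c}|\Phi_q\thst-\Psi_q|$. This guarantee has three limitations.
The residual error grows with the corruption. The admissible share of
corrupted data tends to zero as the corruption grows or the richness
decreases. Finally, rank-deficient datasets are charged to the adversary, even
when together they determine $\thst$.

In this paper we remove all three limitations. We keep the dynamic gains and
the one-dataset-at-a-time access of \cite{OP}, we allow arbitrary corruption,
and we change the learning law. Theorem~\ref{thm:main}, the main result, gives
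HE and PT bounds with no corruption term under a single counting condition: in
every direction, informative authentic data must be active for longer than
forged data. Theorem~\ref{thm:limits} shows that this threshold is optimal for
every finite library of datasets. Under the activation-time constraint of
\cite{OP}, condition \eqref{eq:old} is replaced by $\tau_a>1$ for the
corruption considered there, and by $\tau_a>2$ for arbitrary corruption
(Corollary~\ref{cor:OP}).

The algorithm maintains a norm on the polynomials of degree at most $m$, and
it shrinks this norm along the polynomials that vanish on the solutions of the
current dataset. Forged data cannot enlarge the norm, and the rate at which
they can discredit $\thst$ is bounded regardless of their size. The difficulty
is to show that rank-deficient authentic data outpace them. We prove that such
data act at a fraction $m/(m+n-1)$ or more of the ideal rate, however poorly
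conditioned they are.

Section~2 fixes the notation. Section~3 describes the algorithm and states the
results, which are proved in Section~4. Section~5 evaluates the thresholds on
examples, and Section~6 concludes.

\emph{Related Work:} Recent hybrid estimators achieve finite-time convergence
without persistence of excitation, with robustness to noise \cite{SJS}. For
arbitrary attacks, the identifiability limit is known from secure estimation.
There it is attained by combinatorial decoders or banks of observers that
access all the sensors, of which a fixed subset is attacked \cite{FTD,CWH}.
The recursive estimators closest to ours need stronger conditions. The
saturated estimator of \cite{CKM} requires a spectral inequality. The
$\ell_1$ method of \cite{GRT}, whose rates were obtained in \cite{Roy},
queries one sensor at a time, keeps one state per sensor, and requires a
null-space property (see Remark~\ref{rem:l1}). Streaming quantile Kaczmarz
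methods assume randomly located corruption \cite{QRK}. To our knowledge,
Theorem~\ref{thm:main} gives the first learning law that reaches the
identifiability limit under adversarial switching with a state whose dimension
is independent of the number and the conditioning of the datasets.

Several ingredients are borrowed. The gains and the time dilation come from
\cite{OP}. The geometry behind our flows is that of Tyler's and Cauchy-type
estimators \cite{Tyler,Severa}. In particular, the vector field
\eqref{eq:low} and the function $\log V$ below are the geodesic field and the
Busemann function of hyperbolic space described in \cite{Severa}. Tyler's
estimator has been analyzed for batch subspace recovery in \cite{Zhang,LZ},
and in terms of online regret in \cite{SS}. Polynomial lifts were used for
subspace clustering in \cite{VMS}, and for robust subspace recovery from
randomly perturbed data in \cite{BCPV}. Our estimate maximizes a Christoffel
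function \cite{LP}, and our resets resemble the zooming of \cite{BL}.
Lemma~\ref{lem:green} is a weighted analogue of a consequence of Green's
hyperplane restriction theorem, and its proof adapts Green's double induction
\cite{Green}; see \cite{Greco,Caviglia} for other extensions.

\section{Preliminaries}

We write $|x|$ for the Euclidean norm, $|x|_A$ for the distance from $x$ to a
set $A$, $\|\cdot\|$ for the operator norm, and $|\cI|$ for the Lebesgue
measure of $\cI\subset\R$. The Euclidean projector onto a subspace $U$ is
$\Pi_U$. The set $\mathbb G$ of all linear subspaces of $\R^n$ is compact for
the metric $\|\Pi_U-\Pi_{U'}\|$.

\medskip
\emph{Dynamic Gains:} Fix $\Upsilon>0$, $\mu(0)=\mu_0\ge1$ and
$\ell\in[1,\infty]$. As in \cite{OP}, let $\dot\mu=F_{\mu,\ell}(\mu)$, where
\[
F_{\mu,1}(\mu)=\frac{\mu}{\Upsilon},\qquad
F_{\mu,\ell}(\mu)=\frac{\ell}{\ell-1}\frac{\mu^{2-1/\ell}}{\Upsilon}
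\quad(1<\ell<\infty),\qquad
F_{\mu,\infty}(\mu)=\frac{\mu^2}{\Upsilon}.
\]
The solution exists on $[0,T)$, with $T=\infty$ if $\ell=1$ and
$T=\Upsilon\mu_0^{1/\ell-1}$ otherwise. In both cases
$\cD(t)\coloneqq\int_0^t\mu$ is a diffeomorphism from $[0,T)$ onto
$[0,\infty)$. A bound proportional to $e^{-\lambda\cD(t)}$ therefore means HE
convergence if $\ell=1$, and convergence by the prescribed time $T$ if
$\ell>1$. We call $s=\cD(t)$ the \emph{dilated time}. A signal keeps its name
in both time scales, and a prime on a signal denotes $d/ds=\mu^{-1}d/dt$.

\medskip
\emph{Norms on Polynomials:} For $P\succ0$, let
$\langle f,f_1\rangle_P=f^\top Pf_1$. If the columns of $B$ are a basis of a
subspace $J$, set
\[
\cR(P,J)\coloneqq PB(B^\top PB)^{-1}B^\top P,\qquad \cR(P,\{0\})\coloneqq0 .
\]
Then $f^\top\cR(P,J)f$ is the squared $P$-norm of the $P$-orthogonal
projection of $f$ onto $J$. Hence $0\preceq\cR(P,J)\preceq P$, and $\cR$
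increases with $J$. For each fixed dimension of $J$, it is smooth in $(P,J)$.

Fix $m\ge1$. We identify a polynomial $f$ on $\R^n$ of degree at most $m$ with
its coefficient vector, so that $f(x)=f^\top\nu(x)$, where $\nu(x)$ lists the
monomials. For $P\succ0$ of order $\binom{n+m}{m}$, define
\begin{equation}\label{eq:g}
g_P(x)\coloneqq\big(\nu(x)^\top P^{-1}\nu(x)\big)^{1/(2m)}
=\max_{\|f\|_P=1}|f(x)|^{1/m}.
\end{equation}
For $\theta\in\R^n$ and $\sigma>0$, let $P_{\theta,\sigma}$ be the matrix for
which the polynomials
\[
\Big(\frac{m!}{a_1!\cdots a_n!\,(m-a_1-\dots-a_n)!}\Big)^{1/2}
\prod_{i=1}^n\Big(\frac{x_i-\theta_i}{\sigma}\Big)^{a_i},
\qquad a_1+\dots+a_n\le m,
\]
are orthonormal. By the multinomial theorem,
\begin{equation}\label{eq:round}
g_{P_{\theta,\sigma}}(x)=\big(1+|x-\theta|^2/\sigma^2\big)^{1/2}.
\end{equation}

\section{Prescribed-Time and Hyperexponential Concurrent Learning with Forged
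Datasets}

The goal is to estimate $\thst\in\R^n$ from samples of
$\psi(t)=\phi(t)^\top\thst+d(t)$, where $\phi$ is a regressor and $d$ is a
disturbance. Samples $(\phi_k,\psi_k)$ form a dataset
$\Phi=\sum_k\phi_k\phi_k^\top$, $\Psi=\sum_k\phi_k\psi_k$. It is
\emph{sufficiently rich} (SR) with level $\alpha>0$ if $\Phi\succeq\alpha I$.
A real-time sample is a dataset of rank at most one, so we do not treat it
separately.

\subsection{The Estimation Problem}

The estimator receives a measurable \emph{stream}
$s\mapsto(\Phi(s),\Psi(s))$. Every dataset of the above form satisfies
$\Phi=\Phi^\top\succeq0$ and $\Psi\in\operatorname{range}\Phi$. A received
pair that fails this test is discarded, that is, replaced by $(0,0)$. After
this step, set
\[
A(s)\coloneqq\{x\in\R^n:\Phi(s)x=\Psi(s)\},\qquad N(s)\coloneqq\ker\Phi(s).
\]
Thus $A(s)$ is a nonempty affine subspace parallel to $N(s)$.

\begin{definition}(Forged Data)
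A stream has \emph{forged set} $\cF\subset[0,\infty)$ and \emph{noise level}
$\eta\ge0$ if $\cF$ is measurable and $|\thst|_{A(s)}\le\eta$ for all
$s\notin\cF$. The data received outside $\cF$ are called \emph{authentic}. The
stream is \emph{noiseless} if $\eta=0$.
\end{definition}

The estimator knows neither $\cF$ nor $\eta$. On $\cF$ the data are arbitrary:
they may be unbounded, and may be chosen with knowledge of $\thst$ and of the
algorithm. An unaltered dataset with $\Phi\ne0$ and disturbance vector $d_r$
satisfies $|\thst|_A\le|d_r|/\sqrt{\alpha}$, where $\alpha$ is the smallest
positive eigenvalue of $\Phi$.

\begin{remark}\label{rem:visible}
In \cite[Def.~3]{OP}, a dataset is corrupted when $\Phi$ is indefinite,
negative definite or nonsymmetric. Such data are discarded here, so they need
not be included in $\cF$. Forged data, in contrast, can pass every test
applied to a single dataset.
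\end{remark}

\begin{remark}
The dependence of \eqref{eq:old} on the size of the corruption cannot be
removed without changing the linear law of \cite{OP}. With $n=1$ and a zero
real-time regressor, that law is $\theta'=-k_{\rm r}(\Phi\theta-\Psi)$. If
$\Phi=1$ for a time $1-p$ and $\Phi=-M$ for a time $p$, periodically, then the
period map has slope $e^{k_{\rm r}(pM-1+p)}$. For any $p>0$, it is unstable
once $M$ is large.
\end{remark}

\subsection{The ``Information Margin'' Condition}

We measure what a dataset reveals about a unit vector $v$ through its kernel
alone. For $c\in[0,1]$, $\omega\in(0,1]$ and $N\in\mathbb G$, let
\[
\iota_{c,\omega}(N,v)\coloneqq
\begin{cases}
1&\text{if }N=\{0\},\\
c&\text{if }N\ne\{0\}\text{ and }|v|_N\ge\omega,\\
0&\text{otherwise.}
\end{cases}
\]

\begin{definition}(Dilated Information Margin)
Let $\delta\in(0,1]$ and $T_b\ge0$. A stream satisfies
D-IM$(c,\omega,\delta,T_b)$ if, for every unit vector $v$ and every bounded
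interval $\cI$ of dilated time,
\begin{equation}\label{eq:DIM}
\int_{\cI\setminus\cF}\iota_{c,\omega}(N(s),v)\,ds-|\cI\cap\cF|
\;\ge\;\delta|\cI|-T_b .
\end{equation}
\end{definition}

For $c=1$, the condition says that the authentic data that excite $v$ outlast
the forged data. For $c=0$, only SR data are credited and $\omega$ plays no
role. The constant $T_b$ allows for bursts. Our algorithm of degree $m$ works
with
\[
c_m\coloneqq\frac{m}{m+n-1}.
\]
The next lemma, proved in Section~4, helps to verify the condition.

\begin{lemma}\label{lem:DIM}
The following statements hold.
\begin{enumerate}[(a)]
\item If $m\ge2(n-1)/\delta$, then D-IM$(1,\omega,\delta,T_b)$ implies
D-IM$(c_m,\omega,\delta/2,T_b)$.
\item If the left side of \eqref{eq:DIM} is at least $\delta$ for all unit $v$
and all $\cI=[i,i+1)$, $i\in\mathbb Z_{\ge0}$, then
D-IM$(c,\omega,\delta,4)$ holds.
\item Suppose that $N(s)$ takes finitely many values outside $\cF$, and that
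\[
c\,\big|\{s\in\cI\setminus\cF:\Phi(s)v\ne0\}\big|-|\cI\cap\cF|\ge\delta
\]
for all $v\neq0$ and all $\cI=[i,i+1)$. Then D-IM$(c,\omega,\delta,4)$ holds
for some $\omega>0$.
\end{enumerate}
\end{lemma}

\subsection{Closed-Loop System and Main Result}

Let $J(A)$ be the space of polynomials of degree at most $m$ that vanish on
$A$. It is spanned by the entries of $\Phi x-\Psi$ multiplied by the monomials
of degree at most $m-1$. Given a reset period $L\in(0,\infty]$, the
\emph{Lifted Riccati CL} (LR-CL) algorithm is the hybrid system \cite{GST}
\begin{subequations}\label{eq:alg}
\begin{align}
\zeta\le L:&\qquad \dot P=-\mu\,\cR\big(P,J(A(t))\big),\qquad
\dot\zeta=\mu,\qquad\dot\mu=F_{\mu,\ell}(\mu),\label{eq:flow}\\
\zeta=L:&\qquad P^+=P_{\theta,\sigma},\qquad\zeta^+=0,\qquad\mu^+=\mu,
\end{align}
with outputs
\begin{equation}\label{eq:readout}
\theta\in\operatorname*{arg\,min}_{x\in\R^n}g_P(x),\qquad
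\sigma=g_P(\theta)\,\sup_{x\in\R^n}\frac{|x-\theta|}{g_P(x)}.
\end{equation}
\end{subequations}
It starts from $\zeta=0$ and $P=P_{\theta_0,\sigma_0}$, where
$\theta_0\in\R^n$ and $\sigma_0>0$ are arbitrary. If $L=\infty$, there are no
resets.

Since $0\preceq\cR\preceq P$, the flow has a unique solution between resets,
and
\begin{equation}\label{eq:sandwich}
e^{-(s-s_0)}P(s_0)\preceq P(s)\preceq P(s_0)\qquad(s\ge s_0).
\end{equation}
The function $g_P$ lies between two positive multiples of $1+|x|$. Hence a
minimizer exists and $0<\sigma<\infty$; any minimizer may be selected. By
\eqref{eq:round}, the outputs of $P_{\theta,\sigma}$ are $(\theta,\sigma)$.
Resets therefore preserve the outputs, and we omit the jump index. Let
\[
V(\theta,\sigma)\coloneqq\sigma+\frac{|\theta-\thst|^2}{\sigma},\qquad
V_0\coloneqq V(\theta_0,\sigma_0).
\]

\begin{theorem}\label{thm:main}
Let $n,m\ge1$, $\omega,\delta\in(0,1]$, $T_b\ge0$ and
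$0<\lambda<\delta/(2m)$. There exist $\kappa,L_0>0$, depending only on these
numbers, such that the following holds for every $\ell\in[1,\infty]$, every
$\thst,\theta_0,\sigma_0$, and every stream that satisfies
D-IM$(c_m,\omega,\delta,T_b)$.
\begin{enumerate}[(a)]
\item If the stream is noiseless and $L=\infty$, then
\[
|\theta(t)-\thst|\le\kappa V_0\,e^{-\lambda\cD(t)}
\qquad\text{for all }t\in[0,T).
\]
\item If the stream has noise level $\eta\ge0$ and $L_0\le L<\infty$, then
\[
|\theta(t)-\thst|\le\kappa_LV_0\,e^{-\lambda\cD(t)}+\kappa_L\,\eta
\qquad\text{for all }t\in[0,T),
\]
where $\kappa_L$ depends only on $L$ and on $n,m,\omega,\delta,T_b,\lambda$.
\end{enumerate}
\end{theorem}

\begin{remark}
By Lemma~\ref{lem:DIM}(a), a single flow of degree $m\ge2(n-1)/\delta$
converges on all noiseless streams that satisfy D-IM$(1,\omega,\delta,T_b)$,
without knowledge of $\omega$, of $T_b$, or of a bound on $\thst$. No dwell
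time is assumed. If the number $j$ of dataset switches does obey
$j\le\cD(t)/\tau_d+N_0$, as in \cite{OP}, then
$e^{-\lambda\cD(t)}\le e^{\kappa_2N_0}e^{-\kappa_2(\cD(t)+j)}$ with
$\kappa_2=\lambda\tau_d/(1+\tau_d)$. This recovers the decay in $j$ stated
there.
\end{remark}

\begin{remark}(On the Cost of the Algorithm)
For $m=1$, the matrix $P$ has order $n+1$ and $\theta$ solves a linear system.
For $m>1$, \eqref{eq:readout} requires global polynomial optimization, and we
make no claim of efficiency for large $n$. The constants $\kappa$, $\kappa_L$
and $L_0$ come from a compactness argument and are not explicit.
\end{remark}

The next result shows that the threshold is optimal, that noise makes some
tuning unavoidable, and that the dependence on the initial error cannot be
linear for all $T_b$. An \emph{estimator} is any causal map from streams to
trajectories $\theta(\cdot)$, with no restriction on memory or computation.

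\begin{theorem}\label{thm:limits}
The following statements hold.
\begin{enumerate}[(a)]
\item Let $\Phi_1,\dots,\Phi_{\bar q}\succeq0$ and $w_1,\dots,w_{\bar q}>0$,
and suppose that $p\coloneqq1-\sum_qw_q\ge0$. Consider the streams that, in
each dilated interval $[i,i+1)$, deliver $(\Phi_q,\Phi_q\thst)$ on disjoint
sets of measure $w_q$, and arbitrary data during the remaining time $p$. An
estimator that converges to $\thst$ for all $\thst$ and all such streams
exists if and only if
\[
p<\beta\coloneqq\min_{v\ne0}\sum_{q:\,\Phi_qv\ne0}w_q .
\]
In that case, LR-CL with $L=\infty$ and any $m>(n-1)p/(\beta-p)$ is such an
estimator.
\item Let $n=2$, and let $\mathcal C_\omega$ be the class of streams that
satisfy D-IM$(\frac12,\omega,\frac1{14},4)$. Suppose that an estimator
converges to $\thst$ on all noiseless streams in
$\bigcup_{\omega}\mathcal C_\omega$. Then, for every $\eta>0$, its error tends
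to $1$ on some stream in $\mathcal C_{1/2}$ with noise level $\eta$.
\item Suppose that, for some $\kappa,\lambda>0$, an estimator satisfies
$|\theta(s)-x|\le\kappa(1+|x|)e^{-\lambda s}$ on every constant stream
$(I,x)$. Then there is $T_b$ such that its error has no uniform bound over the
noiseless streams with $\thst=0$ that satisfy D-IM$(0,1,1,T_b)$.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:l1}
Consider scalar sensors with regressors $a_j$, of which $b$ are attacked. The
results of \cite{GRT,Roy} assume that
\begin{equation}\label{eq:NSP}
\sum_{j\notin\mathcal S}|a_j^\top v|>\sum_{j\in\mathcal S}|a_j^\top v|
\qquad\text{for all $v\ne0$ and all sets $\mathcal S$ of $b$ sensors.}
\end{equation}
Taking for $\mathcal S$ the $b$ largest terms shows that each $v\ne0$ is then
seen by at least $2b+1$ sensors. Under cyclic querying, this weaker property
already suffices for Theorem~\ref{thm:main} with $m>(n-1)b$, by
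Lemma~\ref{lem:DIM}(c). The attacked set may change in every cycle, and its
regressors may be forged too. Section~5 shows that the improvement is strict.
On the other hand, \cite{CKM,GRT,Roy} average out stochastic noise, whereas
our noise bound is a worst-case one.
\end{remark}

We close this section with the case in which the SR data alone outlast the
forged data. Then $n+1$ states suffice, no resets are needed, and the
constants are explicit. Discard every dataset whose matrix is not symmetric
positive definite, and hold $(\theta,\sigma)$ constant at those times. At all
other times, let $r\coloneqq\theta-\Phi^{-1}\Psi$ and
\begin{equation}\label{eq:low}
\dot\theta=-\mu\,\frac{2\sigma^2}{|r|^2+\sigma^2}\,r,\qquad
\dot\sigma=\mu\,\sigma\,\frac{|r|^2-\sigma^2}{|r|^2+\sigma^2}.
\end{equation}

\begin{proposition}\label{prop:low}
If the stream has noise level $\eta$ and satisfies D-IM$(0,1,\delta,T_b)$,
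then the solution of \eqref{eq:low} from $(\theta_0,\sigma_0)$ satisfies
\begin{equation}\label{eq:lowbound}
|\theta(t)-\thst|\le e^{T_b}V_0\,e^{-\delta\cD(t)}
+\Big(1+\frac{2e^{T_b}}{\delta}\Big)\eta\qquad\text{for all }t\in[0,T).
\end{equation}
\end{proposition}

\begin{corollary}\label{cor:OP}
Assume the activation-time constraint of \cite{OP}: in every dilated interval
$\cI$, the modes in $\cQ_i\cup\cQ_c$ are active for a time at most
$|\cI|/\tau_a+T_0$. Let $\eta=\max_{q\in\cQ_s}|d_q|/\sqrt{\alpha_q}$, where
$d_q$ and $\alpha_q$ are the disturbance vector and the richness of dataset
$q$.
\begin{enumerate}[(a)]
\item If the data in $\cQ_c$ are corrupted in the sense of \cite{OP} and
$\tau_a>1$, then \eqref{eq:lowbound} holds with $\delta=1-1/\tau_a$ and
$T_b=T_0$. Moreover, replacing \eqref{eq:low} by $\dot\theta=-\mu r$ gives
$|\theta(t)-\thst|\le e^{T_0}|\theta_0-\thst|e^{-\delta\cD(t)}+\eta$.
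\item If the data in $\cQ_c$ are arbitrary and $\tau_a>2$, then
\eqref{eq:lowbound} holds with $\delta=1-2/\tau_a$ and $T_b=2T_0$.
\end{enumerate}
\end{corollary}

Neither threshold can be lowered. If $\tau_a=1$, all the data may be
corrupted. If $\tau_a=2$ and $T_0>0$, a stream that alternates quickly and
evenly between $(I,0)$ and $(I,v)$ is admissible for both $\thst=0$ and
$\thst=v$.

\section{Analysis}

We work in dilated time, where \eqref{eq:flow} reads $P'=-\cR(P,J(A(s)))$ and
the resets occur at the multiples of $L$. Four auxiliary lemmas precede the
proofs of the results of Section~3.

Let $H_m$ be the space of homogeneous polynomials of degree $m$ on $\R^n$,
with the Euclidean norm of the coefficients. For $N\in\mathbb G$, let
$K_m(N)\subset H_m$ consist of those that vanish on $N$. For $m\ge1$, this
space is spanned by the products $lf$, where $f\in H_{m-1}$ and $l$ is a
linear form vanishing on $N$. The map $N\mapsto K_m(N)$ is continuous, because
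it commutes with rotations.

\begin{lemma}(Weighted Restriction Inequality)\label{lem:green}
Let $n\ge1$ and $m\ge0$, with $m+n\ge2$. Let $z\mapsto N_z\in\mathbb G$ be
measurable on a space with a finite measure $w$. Suppose that $\beta\ge0$ and
that $w\{z:v\notin N_z\}\ge\beta$ for all $v\neq0$. Then every surjective
linear map $\pi:H_m\to Q$ satisfies
\[
\int\dim\pi\big(K_m(N_z)\big)\,dw(z)\ge\frac{m}{m+n-1}\,\beta\dim Q .
\]
\end{lemma}

\begin{prf}
We use induction on $m+n$. The claim is trivial if $m=0$ or $Q=\{0\}$. If
$n=1$, then $N_z=\{0\}$, and so $K_m(N_z)=H_m$, on a set of measure at least
$\beta$. Now let $m\ge1$, $n\ge2$, $Q\ne\{0\}$ and $c=m/(m+n-1)$.

The set $\{z:N_z\ne\R^n\}$ has measure at least $\beta$. If
$\dim\pi(K_m(N_z))\ge c\dim Q$ throughout this set, we are done. Otherwise,
choose $z$ in it for which this fails, and a linear form $l\neq0$ vanishing on
$N_z$. Since $lH_{m-1}\subset K_m(N_z)$, the space
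$Q_1\coloneqq\pi(lH_{m-1})$ satisfies
$\chi\coloneqq\dim Q_1/\dim Q<c$.

Let $Y=\ker l$. Restriction identifies $H_m/lH_{m-1}$ with the space $H_m^Y$
of homogeneous polynomials of degree $m$ on $Y$. We obtain two surjections:
$\pi_1:H_{m-1}\to Q_1$, given by $\pi_1(f)=\pi(lf)$, and the map
$\pi_2:H^Y_m\to Q/Q_1$ induced by $\pi$. For any $N\in\mathbb G$, the space
$\pi(K_m(N))\cap Q_1$ contains $\pi_1(K_{m-1}(N))$. The image of
$\pi(K_m(N))$ in $Q/Q_1$ is $\pi_2(K^Y_m(N\cap Y))$, because every linear form
on $Y$ vanishing on $N\cap Y$ extends to one on $\R^n$ vanishing on $N$. Hence
\[
\dim\pi(K_m(N))\ge\dim\pi_1(K_{m-1}(N))+\dim\pi_2(K_m^Y(N\cap Y)).
\]
The family $N_z\cap Y$ satisfies the hypothesis in $Y$ with the same $\beta$.
By the cases $(m-1,n)$ and $(m,n-1)$, the integral is at least
$\beta\dim Q$ times
\[
\frac{(m-1)\chi+m(1-\chi)}{m+n-2}=\frac{m-\chi}{m+n-2}
\ge\frac{m-c}{m+n-2}=c .
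\]
\end{prf}

We need a version in which the ranks are bounded away from degeneracy. For a
subspace $U\subset H_m$ and $a\ge0$, let $\rk_a(N,U)$ be the number of
singular values of $\Pi_U\Pi_{K_m(N)}$ that exceed $a$. For a finite Borel
measure $w$ on $\mathbb G$, let
\[
\beta(w)\coloneqq\inf_{|v|=1}\int\iota_{c_m,\omega}(N,v)\,dw(N).
\]

\begin{lemma}\label{lem:quant}
For every $\epsilon>0$ there is $a\in(0,1]$, depending only on
$n,m,\omega,\epsilon$, such that
\[
\int\rk_a(N,U)\,dw(N)\ge(\beta(w)-\epsilon)\dim U
\]
for all subspaces $U\subset H_m$ and all measures $w$ of mass at most one.
\end{lemma}

\begin{prf}
First,
\begin{equation}\label{eq:rk0}
\int\rk_0(N,U)\,dw\ge\beta(w)\dim U .
\end{equation}
Indeed, $\rk_0(N,U)=\dim\Pi_U(K_m(N))$. If $w_0$ is the mass of the point
$N=\{0\}$, this point contributes $w_0\dim U$. To the rest of $w$ we apply
Lemma~\ref{lem:green} with $\pi=\Pi_U$ and $\beta=(\beta(w)-w_0)/c_m$.

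Suppose that the lemma fails along sequences $a_i\to0$, $w_i$ and $U_i$. By
compactness, we may assume that $w_i\to w$ weakly and that $U_i\to U$, with
$\dim U_i=\dim U\geq1$. Fix $a>0$. Once
$a_i+\|\Pi_{U_i}-\Pi_U\|\le a$, Weyl's inequality gives
$\rk_{a_i}(N,U_i)\ge\rk_a(N,U)$ for all $N$. The function $\rk_a(\cdot,U)$ is
bounded and lower semicontinuous, so
\[
\liminf_i\int\rk_{a_i}(N,U_i)\,dw_i\ge\int\rk_a(N,U)\,dw .
\]
Letting $a\downarrow0$ and using \eqref{eq:rk0}, we see that the left side is
at least $\beta(w)\dim U$. On the other hand, each function
$\iota_{c_m,\omega}(\cdot,v)$ is upper semicontinuous, so
$\limsup_i\beta(w_i)\le\beta(w)$. By the choice of the sequences, the left
side is then at most $(\beta(w)-\epsilon)\dim U$, a contradiction.
\end{prf}

The next lemma converts ranks into a decay rate under arbitrary switching. We
write $F(s)\coloneqq|[0,s]\cap\cF|$.

\begin{lemma}(Decay)\label{lem:decay}
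Suppose that D-IM$(c_m,\omega,\delta,T_b)$ holds on $[0,\bar s]$, and let
$0<\delta_1<\delta$. Let $S(s)\succ0$ be an absolutely continuous family of
matrices on $H_m$ such that, almost everywhere,
\begin{equation}\label{eq:Sineq}
-S\preceq S'\preceq0,\qquad\text{and}\qquad
S'\preceq-\cR\big(S,K_m(N(s))\big)\quad\text{if }s\notin\cF .
\end{equation}
Then $\|S(s)\|\le C\|S(0)\|e^{-F(s)-\delta_1s}$ on $[0,\bar s]$, where $C$
depends only on $n,m,\omega,\delta,\delta_1,T_b$.
\end{lemma}

\begin{prf}
Let $\epsilon=(\delta-\delta_1)/3$ and $\tau=\max\{1,T_b/\epsilon\}$. Take $a$
from Lemma~\ref{lem:quant}, and put $\Gamma=\tau+\log(1/(\epsilon a^2))$, so
that $\Gamma>\tau$. Let $\bar k=\dim H_m$, let $u_1\ge\dots\ge u_{\bar k}$ be
the logarithms of the eigenvalues of $S$, and let
$\bar u_k=(u_1+\dots+u_k)/k$. By \eqref{eq:Sineq},
$e^{-(s-s_0)}S(s_0)\preceq S(s)\preceq S(s_0)$ for $s\ge s_0$. Hence each
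$u_k$ is nonincreasing and $1$-Lipschitz. Fix
$\cI=[s_0,s_0+\tau]\subset[0,\bar s]$, and let
$b=|\cI\cap\cF|+\delta_1\tau\le2\tau$.

\emph{Step 1: decrease above a gap.} We claim that
\begin{equation}\label{eq:gap}
k=\bar k\ \text{ or }\ u_k(s_0)-u_{k+1}(s_0)\ge\Gamma
\quad\Longrightarrow\quad \bar u_k(s_0+\tau)\le\bar u_k(s_0)-b .
\end{equation}
Let $U$ be the span of the top $k$ eigenvectors of $S(s_0)$. For $s\in\cI$,
let $y_1,\dots,y_{\bar k}$ be ordered eigenvectors of $S(s)$, scaled to be
$S(s)$-orthonormal. If $k<\bar k$, the gap stays open on $\cI$ because
$\Gamma>\tau$. Therefore $k\bar u_k$ is a smooth function of $S$ near the
trajectory, and $k\bar u_k'=\sum_{i\le k}y_i^\top S'y_i$ almost everywhere.

Let $s\in\cI\setminus\cF$ and $r=\rk_a(N(s),U)\le k$. The space $K_m(N(s))$
has an $r$-dimensional subspace on which $|\Pi_Uf|\ge a|f|$. Let
$f_1,\dots,f_r$ be an $S(s)$-orthonormal basis of this subspace. Then
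\[
1=\|f_j\|_{S(s)}^2\ge e^{-\tau}\|f_j\|^2_{S(s_0)}
\ge e^{u_k(s_0)-\tau}a^2|f_j|^2 .
\]
For $k<\bar k$, it follows that
\[
\sum_{i>k}\langle y_i,f_j\rangle_{S(s)}^2\le e^{u_{k+1}(s)}|f_j|^2
\le e^{u_{k+1}(s_0)}|f_j|^2\le\frac{e^{\tau-\Gamma}}{a^2}=\epsilon .
\]
For $k=\bar k$ this sum is empty. By \eqref{eq:Sineq} and Parseval's identity,
\[
-k\bar u_k'\ge\sum_{i\le k}\sum_{j\le r}\langle y_i,f_j\rangle_{S(s)}^2
\ge r(1-\epsilon)\ge\rk_a(N(s),U)-k\epsilon .
\]
On $\cF$ we have $\bar u_k'\le0$. Let $w$ be the image under $s\mapsto N(s)$
of the measure $ds/\tau$ on $\cI\setminus\cF$. Integrating, and using
Lemma~\ref{lem:quant} and \eqref{eq:DIM}, we obtain
\[
\bar u_k(s_0)-\bar u_k(s_0+\tau)\ge\tau(\beta(w)-2\epsilon)
\ge|\cI\cap\cF|+\delta\tau-T_b-2\epsilon\tau\ge b .
\]
This proves \eqref{eq:gap}.

\emph{Step 2: a potential that selects a gap.} Let
$\gamma=\Gamma/2+2\bar k\tau$ and $\Lambda=\max_k(\bar u_k+k\gamma)$. We show
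that
\begin{equation}\label{eq:pot}
\bar u_k(s_0+\tau)+k\gamma\le\Lambda(s_0)-b\qquad\text{for every }k .
\end{equation}
For $k=\bar k$, this follows from \eqref{eq:gap}. If
$\bar u_k(s_0)+k\gamma\le\Lambda(s_0)-2\tau$, it follows from monotonicity. In
the remaining case, at time $s_0$ we have
$\bar u_k-\bar u_{k+1}\ge\gamma-2\tau$ and, if $k>1$, also
$\bar u_{k-1}-\bar u_k\le\gamma+2\tau$. The definition of the averages gives
\[
u_k-u_{k+1}=(k+1)(\bar u_k-\bar u_{k+1})-(k-1)(\bar u_{k-1}-\bar u_k)
\ge2\gamma-4k\tau\ge\Gamma,
\]
where the second term is absent for $k=1$. So \eqref{eq:gap} applies, and
\eqref{eq:pot} holds.

Thus $\Lambda(s_0+\tau)\le\Lambda(s_0)-b$. We sum this over the complete
windows in $[0,s]$. On the last, incomplete window, $\Lambda$ does not
increase and $F(s)+\delta_1s$ grows by at most $2\tau$. Since
$u_1\le\Lambda\le u_1+\bar k\gamma$, the lemma follows with
$C=e^{\bar k\gamma+2\tau}$.
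\end{prf}

\begin{lemma}\label{lem:readout}
Let $h_P(y)\coloneqq\sup_x|x-y|/g_P(x)$. The outputs \eqref{eq:readout} of any
$P\succ0$ satisfy $V(\theta,\sigma)\le4\,g_P(\thst)\,h_P(\thst)$.
\end{lemma}

\begin{prf}
Let $r=|\theta-\thst|$, $g=g_P(\theta)$ and $M=\max\{r,\sigma\}$. Minimality
gives $g_P(\thst)\ge g$, and the definition of $\sigma$ gives
$g_P(\thst)\ge gr/\sigma$. Hence $g_P(\thst)\ge gM/\sigma$. Taking $x=\theta$
gives $h_P(\thst)\ge r/g$. By the triangle inequality,
$\sigma/g=h_P(\theta)\le h_P(\thst)+r/g\le2h_P(\thst)$. Hence
$h_P(\thst)\ge M/(2g)$. The product is at least $M^2/(2\sigma)\ge V/4$.
\end{prf}

We now turn to the results of Section~3.

\begin{prf}[Proof of Lemma~\ref{lem:DIM}]
(a) We have $\iota_{c_m,\omega}\ge\iota_{1,\omega}-(1-c_m)$ and
$1-c_m\le\delta/2$.

(b) An interval consists of complete unit periods and a remainder of length at
most $2$. So the left side of \eqref{eq:DIM} is at least
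$\delta(|\cI|-2)-2\ge\delta|\cI|-4$.

(c) Each unit vector $v_0$ has a neighborhood whose points are at a distance
of at least some $\omega(v_0)>0$ from all the authentic kernels that do not
contain $v_0$. Cover the unit sphere by finitely many such neighborhoods, and
let $\omega$ be the smallest of their constants. For $v$ in the neighborhood
of $v_0$, we have $\iota_{c,\omega}(N(s),v)\ge c$ whenever $s\notin\cF$ and
$\Phi(s)v_0\ne0$. Now apply (b).
\end{prf}

\begin{prf}[Proof of Theorem~\ref{thm:main}]
Let $\rho\coloneqq(\sigma^2+|\theta-\thst|^2)^{1/2}$, so that
$|\theta-\thst|\le\rho\le\rho^2/\sigma=V$. The algorithm commutes with the
change of variable $x\mapsto(x-\theta_0)/\sigma_0$, since it is defined by
norms, values and zero sets of polynomials. This change preserves $N(s)$ and
$\cF$, and it divides $\sigma,\rho,V,h_P$ and $\eta$ by $\sigma_0$. In these
\emph{normalized coordinates}, $\theta_0=0$, $\sigma_0=1$, $P(0)=P_{0,1}$ and
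$V_0=\rho_0^2=1+|\thst|^2$.

\smallskip
(a) We use normalized coordinates. Let $k_\star=P^{-1}\nu(\thst)$ and
$G=\|k_\star\|_P^2=g_P(\thst)^{2m}$. Then
$G'=k_\star^\top\cR(P,J(A))k_\star\le G$. If $s\notin\cF$, then
$\thst\in A(s)$. Hence $\langle f,k_\star\rangle_P=f(\thst)=0$ for all
$f\in J(A(s))$, and $G'=0$. With \eqref{eq:round}, this gives
\begin{equation}\label{eq:gbound}
g_{P(s)}(\thst)\le\rho_0\,e^{F(s)/(2m)} .
\end{equation}

For $f\in H_m$, let $f^\star(x)=f(x-\thst)$, and define $S(s)\succ0$ by
$\|f\|_{S(s)}=\|f^\star\|_{P(s)}$. Since $-P\preceq P'\preceq0$, we have
$-S\preceq S'\preceq0$. If $s\notin\cF$, then $A(s)=\thst+N(s)$, so $J(A(s))$
contains $\{f^\star:f\in K_m(N(s))\}$. The projection onto the larger of these
spaces has the larger norm, and so \eqref{eq:Sineq} holds. Expanding $f^\star$
in monomials shows that $\|S(0)\|\le C_0\rho_0^{2m}$, where $C_0$ depends only
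on $n,m$.

Applying \eqref{eq:g} to the polynomials $(x_i-\thst_i)^m$ gives
$|x_i-\thst_i|\le\|S\|^{1/(2m)}g_P(x)$ for all $x$ and $i$. By
Lemma~\ref{lem:decay} with $\delta_1=2m\lambda$,
\[
h_{P(s)}(\thst)\le\sqrt n\,\|S(s)\|^{1/(2m)}
\le\sqrt n\,(CC_0)^{1/(2m)}\rho_0\,e^{-F(s)/(2m)-\lambda s}.
\]
When we multiply this by \eqref{eq:gbound}, the forged time cancels:
\begin{equation}\label{eq:product}
4\,g_{P(s)}(\thst)\,h_{P(s)}(\thst)\le\kappa V_0e^{-\lambda s},\qquad
\kappa\coloneqq4\sqrt n\,(CC_0)^{1/(2m)} .
\end{equation}
Lemma~\ref{lem:readout} now proves (a). Note that \eqref{eq:product} uses the
hypotheses only on $[0,s]$.

\smallskip
(b) Let $\lambda_1$ be the midpoint of $\lambda$ and $\delta/(2m)$. Let
$\kappa_1$ be the constant in \eqref{eq:product} for the parameters
$\omega/2,\delta,T_b,\lambda_1$. Choose $L_0>0$ such that
$2\kappa_1e^{-\lambda_1L}\le e^{-\lambda L}$ for all $L\ge L_0$, and fix such
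an $L$. From now on, a subscript $i$ on $\theta,\sigma,\rho,V$ denotes the
value at $s=iL$.

\emph{Step 1: contraction above the noise level.} We claim that there is
$\varepsilon>0$, depending only on $n,m,\omega,L$, such that
\begin{equation}\label{eq:contract}
\eta\le\varepsilon\rho_i\quad\Longrightarrow\quad
V_{i+1}\le e^{-\lambda L}V_i .
\end{equation}
Condition \eqref{eq:DIM} is invariant under time shifts, so we may take $i=0$
and use normalized coordinates. We compare the stream with a noiseless one.
For $s\in[0,L]\setminus\cF$, let $\thst+\xi(s)$ be the point of $A(s)$ nearest
to $\thst$, and define the affine map
\[
\cT_s(x)\coloneqq x+\xi(s)\,\frac{1+x^\top\thst}{\rho_0^2}.
\]
It sends $\thst$ to $\thst+\xi(s)$. Since $|\xi(s)|\le\varepsilon\rho_0$, its
linear part $E_s$ satisfies $\|E_s-I\|\le\varepsilon$, and its constant term
has norm at most $\varepsilon$. Take $\varepsilon\le\omega/3$. Set
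$\tilde A(s)=\cT_s^{-1}(A(s))$ for $s\notin\cF$, and $\tilde A(s)=A(s)$ for
$s\in\cF$.

Outside $\cF$, the set $\tilde A(s)$ contains $\thst$ and is parallel to
$\tilde N(s)=E_s^{-1}N(s)$. If $|v|=1$ and $|v|_{N(s)}\ge\omega$, then
\[
|v|_{\tilde N(s)}\ge\frac{|E_sv|_{N(s)}}{\|E_s\|}
\ge\frac{\omega-\varepsilon}{1+\varepsilon}\ge\frac\omega2 .
\]
Hence $\tilde A$ is noiseless and satisfies D-IM$(c_m,\omega/2,\delta,T_b)$ on
$[0,L]$. The corresponding solution $\tilde P$ from $P_{0,1}$ obeys
\eqref{eq:product} with the constants $\kappa_1,\lambda_1$.

Outside $\cF$, the space $J(\tilde A(s))$ is the image of $J(A(s))$ under the
operator $f\mapsto f\circ\cT_s$, which is within $O(\varepsilon)$ of the
identity. So the Euclidean projectors onto these two spaces differ by
$O(\varepsilon)$, with constants that depend only on $n,m$. By
\eqref{eq:sandwich}, both $P$ and $\tilde P$ stay in the compact convex set
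$\{X:e^{-L}P_{0,1}\preceq X\preceq P_{0,1}\}$. There, $\cR$ is Lipschitz in
both arguments. Gr\"onwall's inequality gives
$\|P(L)-\tilde P(L)\|\le C_L\varepsilon$ just before the reset, where $C_L$
depends only on $n,m,L$.

We decrease $\varepsilon$ so that this implies
$\frac12\tilde P(L)\preceq P(L)\preceq2\tilde P(L)$. Then
$g_P\le2^{1/(2m)}g_{\tilde P}$ and $h_P\le2^{1/(2m)}h_{\tilde P}$ at that
time. Lemma~\ref{lem:readout} yields
$V_1\le2\kappa_1e^{-\lambda_1L}V_0\le e^{-\lambda L}V_0$, which proves
\eqref{eq:contract}.

\emph{Step 2: bounded motion between resets.} Let $M=e^{L/(2m)}$ and
$C_1=M(2+M)$. For arbitrary data,
\begin{equation}\label{eq:step}
\rho(s)\le\rho_i+C_1\sigma_i\le(1+C_1)\rho_i
\qquad\text{for }s\in[iL,(i+1)L].
\end{equation}
Indeed, take $i=0$ and normalize again. By \eqref{eq:round} and
\eqref{eq:sandwich},
$(1+|x|^2)^{1/2}\le g_P(x)\le M(1+|x|^2)^{1/2}$. Thus
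$|\theta|\le g_P(\theta)\le g_P(0)\le M$ and $\sigma\le M(1+M)$. Since
$\rho\le|\thst|+|\theta|+\sigma$, we obtain \eqref{eq:step}.

\emph{Step 3: the global bound.} Fix $i\ge0$. If $\eta\le\varepsilon\rho_k$
for all $k<i$, then $\rho_i\le V_i\le V_0e^{-\lambda iL}$ by
\eqref{eq:contract}. Otherwise, let $k_0\le i$ be the largest index with
$\rho_{k_0-1}<\eta/\varepsilon$. By \eqref{eq:step},
$\rho_{k_0}\le(1+C_1)\eta/\varepsilon$. This does not bound $V_{k_0}$, since
$\sigma_{k_0}$ may be very small, so we argue backward from $i$. For
$k_0\le k<i$, \eqref{eq:contract} gives
$V_k\ge e^{\lambda L(i-k)}V_i\ge e^{\lambda L(i-k)}\rho_i$. With
\eqref{eq:step}, it follows that
\[
\frac1{\rho_k}-\frac1{\rho_{k+1}}
\le\frac1{\rho_k}-\frac1{\rho_k+C_1\sigma_k}
\le\frac{C_1}{V_k}\le\frac{C_1e^{-\lambda L(i-k)}}{\rho_i}.
\]
Summing over $k$ yields $\rho_i\le C_2\rho_{k_0}$, where
$C_2=1+C_1/(e^{\lambda L}-1)$. In both cases,
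\[
\rho_i\le V_0e^{-\lambda iL}+C_2(1+C_1)\,\eta/\varepsilon .
\]
One more application of \eqref{eq:step} proves (b), with
$\kappa_L=(1+C_1)\max\{e^{\lambda L},\,C_2(1+C_1)/\varepsilon\}$.
\end{prf}

\begin{prf}[Proof of Theorem~\ref{thm:limits}]
(a) If $p<\beta$, the condition on $m$ is equivalent to $c_m\beta>p$. Apply
Lemma~\ref{lem:DIM}(c) with $\delta=c_m\beta-p$, and then
Theorem~\ref{thm:main}(a).

If $p\ge\beta$, we use the standard indistinguishability argument of secure
estimation \cite{FTD}. Let $v$ attain the minimum. In each period, deliver
$(\Phi_q,0)$ for a time $w_q$, for every $q$. Next, deliver $(\Phi_q,\Phi_qv)$
for a time $w_q$, for every $q$ with $\Phi_qv\ne0$. Fill the remaining time
$p-\beta$ with $(0,0)$. This stream is admissible for both $\thst=0$ and
$\thst=v$, and no trajectory converges to both.

(b) In each period, let $A(s)$ run through the lines $\{x_2=0\}$,
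$\{x_2=\eta(x_1-1)\}$ and $\{x_1=0\}$, for times $3/7$, $3/7$ and $1/7$.
First take $\thst=(1,0)$, with the third line forged. The stream is then
noiseless. Since $\frac12\cdot\frac37-\frac17=\frac1{14}$, it belongs to some
$\mathcal C_\omega$ by Lemma~\ref{lem:DIM}(c). Hence $\theta\to(1,0)$.

Now take $\thst=0$ and $\cF=\emptyset$. The same stream has noise level
$\eta$. Every unit vector is at a distance of at least $1/2$ from one of the
coordinate axes, so the stream belongs to $\mathcal C_{1/2}$ by
Lemma~\ref{lem:DIM}(b). The error tends to $1$.

(c) Choose $s_1>0$ with $\kappa e^{-\lambda s_1}\le1/2$. Deliver $(I,x)$ on
$\cF=[0,s_1]$, and $(I,0)$ afterward. For $\thst=0$, this stream satisfies
D-IM$(0,1,1,2s_1)$. By causality, $|\theta(s_1)-x|\le(1+|x|)/2$. Therefore
$|\theta(s_1)|\ge(|x|-1)/2$, and $x$ is arbitrary.
\end{prf}

\begin{prf}[Proof of Proposition~\ref{prop:low}]
The law \eqref{eq:low} satisfies $|(\theta',\sigma')|\le\sigma$ for any data.
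Hence solutions exist for all $s\ge0$, and $\sigma$ stays positive. Let
$\vartheta=\theta-\thst$, $\rho^2=|\vartheta|^2+\sigma^2$ and
$W=(\rho^2-\eta^2)/\sigma$. Then $\sigma\nabla W=(2\vartheta,\,2\sigma-W)$,
and the squared norm of this vector is $W^2+4\eta^2$. So $W'\le|W|+2\eta$
almost everywhere.

Suppose that the current dataset is authentic and SR. Then
$|\vartheta-r|\le\eta$. With $\Delta=|r|^2+\sigma^2$, we compute
\[
W'=-\frac{4\sigma\,\vartheta^\top r}{\Delta}
+(2\sigma-W)\Big(1-\frac{2\sigma^2}{\Delta}\Big)
=-W+\frac{2\sigma}{\Delta}\big(|\vartheta-r|^2-\eta^2\big)\le-W .
\]
Let $a(s)=-1$ at such times, $a(s)=1$ on $\cF$, and $a(s)=0$ at the remaining
times, when the state is constant. Then $W_+=\max\{W,0\}$ satisfies
$W_+'\le aW_++2\eta$ almost everywhere. By \eqref{eq:DIM},
$\int_\cI a\le T_b-\delta|\cI|$ for every interval $\cI$. Consequently,
\[
W_+(s)\le e^{T_b}\big(V_0e^{-\delta s}+2\eta/\delta\big).
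\]
Finally, $\rho^2=\eta^2+\sigma W\le\eta^2+\rho W_+$ implies
$\rho\le\eta+W_+$, and \eqref{eq:lowbound} follows.
\end{prf}

\begin{prf}[Proof of Corollary~\ref{cor:OP}]
The law discards the modes in $\cQ_i$, so we may replace their data by
$(0,0)$. In case (a), we take $\cF=\emptyset$ by Remark~\ref{rem:visible}. In
case (b), we take for $\cF$ the times spent in $\cQ_c$. The left side of
\eqref{eq:DIM} is then at least $|\cI|-(|\cI|/\tau_a+T_0)$ in case (a), and at
least $|\cI|-2(|\cI|/\tau_a+T_0)$ in case (b). So
Proposition~\ref{prop:low} applies. For the linear law in (a), the function
$Z=\max\{|\theta-\thst|-\eta,0\}$ satisfies $Z'\le-Z$ in the modes of $\cQ_s$
and is constant otherwise. Hence $Z(s)\le e^{T_0-\delta s}Z(0)$.
\end{prf}

\section{Numerical Examples}

The numbers in this section are evaluations of the conditions proved above,
not simulation results.

In the example of \cite[Sec.~5]{OP}, $\phi(t)=(1,\sin t,\sin^2t)$,
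$k_{\rm r}=1$ and $\underline\alpha=0.15$. The entries of the corrupted
$3\times3$ matrix $\Phi_4$ sum to $4.5$, so $\|\Phi_4\|\ge1.5$. Condition
\eqref{eq:old} thus requires $\tau_a>17.6$, and the error bound contains a
corruption term. Corollary~\ref{cor:OP} removes this term for every
$\tau_a>1$. If $\tau_a>2$, it also allows the fourth dataset to be replaced by
arbitrary data.

Next, keep this regressor, but use $20$ datasets of one sample each, with
distinct values of $\sin t$ and equal shares $(1-p)/20$. None of them is SR,
so \cite[Thm.~1]{OP} does not apply even if $p=0$. A nonzero quadratic has at
most two roots, and so $\beta=0.9(1-p)$. By Theorem~\ref{thm:limits}(a), LR-CL
converges when $p<9m/(19m+20)$, and no estimator does when $p\ge9/19$:
\begin{center}
\begin{tabular}{lccccc}
\hline
degree $m$ & 1 & 2 & 4 & 8 & $\to\infty$\\
order of $P$ & 4 & 10 & 35 & 165 & \\
threshold for $p$ (rounded down) & 0.230 & 0.310 & 0.375 & 0.418 & 0.473\\
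\hline
\end{tabular}
\end{center}

Finally, let $a_j=(\cos\frac{j\pi}8,\sin\frac{j\pi}8)$ for $j=0,\dots,7$, and
let three of these sensors be forged in each cycle. Every $v\ne0$ is seen by
at least four authentic sensors, so Theorem~\ref{thm:main} applies with $m=4$
and $\delta=1/40$. In contrast, \eqref{eq:NSP} fails however the sensors are
rescaled. To see this, take $v=a_j$ and $\mathcal S=\{j-1,j,j+1\}$ modulo $8$,
and sum over $j$. This would give
$2\cos\frac\pi4+2\cos\frac{3\pi}8>1+2\cos\frac\pi8$, whereas the two sides are
approximately $2.18$ and $2.85$.

\section{Conclusions}

Hyperexponential and prescribed-time concurrent learning remains possible
under arbitrary corruption, up to the share of forged data at which the
parameter ceases to be identifiable. The proposed flow reaches this limit
without a sufficiently rich dataset, without a dwell time, and without storing
past datasets. With resets, its ultimate error is proportional to the noise in
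the authentic data and independent of the forged values.

Two questions are left open. The first is to obtain explicit constants in
Lemma~\ref{lem:quant}, which would give a formula for the reset period. The
second is to identify classes of regressors for which the output map
\eqref{eq:readout} can be replaced by a convex relaxation.

\end{document}
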